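\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\toP}{\xrightarrow{\mathrm{P}}}
\newcommand{\PoF}{\operatorname{PoF}}

\begin{document}
\title{Max-Min Fair Allocation under Proportional Growth for All Regularly Varying Utility Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the first-order asymptotics of the max-min value when $N$ agents share $K=\lfloor LN\rfloor$ indivisible resources. Here $L>1$ is any fixed real number, and the utilities are additive and i.i.d.\ from a continuous distribution whose upper-tail quantile $Q$ is regularly varying with any index $\rho\ge0$. Glazner and Leshem treated integer $L$ with Weibull-type or bounded utilities, all of which have $\rho=0$, and left heavy tails open. For $0<\rho<1$ the value is asymptotic to $c(\rho,L)Q(N)$, with a positive constant that we characterize through finite Fr\'echet instances, though not in closed form. For $\rho>1$ it is asymptotic to an explicit multiple of $(\ln N)Q(N/\ln N)$. We also settle $\rho=0$ and $\rho=1$ with no further tail assumption. Finally, for $0<\rho<1$, $N\to\infty$ and arbitrary $K\ge N$, we show that the price of max-min fairness tends to zero if and only if $K/N\to\infty$.
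\end{abstract}

\section{Introduction}

A max-min fair allocation makes the utility of the worst-off agent as large as possible. With indivisible resources and additive utilities, finding one is known as the Santa Claus problem \cite{BS}. Since that problem is NP-hard, it is useful to know the optimal value of a typical instance. It is also useful to know the price of fairness \cite{BFT}, which is the fraction of the optimal total welfare that a fair allocation gives up.

Suppose that the utilities of $N$ agents for $K$ resources are i.i.d.\ with distribution function $F$, and write $Q(t)=F^{-1}(1-1/t)$. The case $K=N$ is the random bottleneck assignment problem, studied by Pferschy \cite{Pf} and Spivey \cite{Sp}. Lifshits and Tadevosian \cite{LT} analyzed the maximum-sum assignment when $Q$ is slowly varying. For $K>N$, work on random fair division has mostly concerned the existence of envy-free or proportional allocations under bounded utilities \cite{DGKPS,Su,MS}. Manurangsi and Suksompong \cite{MS} found that the existence of envy-free allocations depends on the divisibility of $K$ by $N$.

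The closest work is that of Glazner and Leshem \cite{GL}. They show that the max-min value satisfies $M_{N,N}\sim Q(N/\ln N)$ in probability whenever $Q$ is regularly varying. Their main theorem \cite[Theorem~3]{GL} states that, for a fixed integer $L$,
\begin{equation}\label{eq:GL}
M_{N,LN}\sim L\,Q(N/\ln N),
\end{equation}
provided that $F$ is bounded or of Weibull type, meaning that $y\mapsto Q(e^y)$ is regularly varying. They deduce that the price of fairness vanishes for these distributions. For the other regularly varying quantiles they prove the lower bound in \eqref{eq:GL}, and they list heavy-tailed proportional growth as an open direction. We ask what replaces \eqref{eq:GL} on the whole class, and whether fairness remains free there.

\textbf{Novelty and contributions:}
Theorem~\ref{thm:main} gives a deterministic asymptotic equivalent of $M_{N,\lfloor LN\rfloor}$ for every fixed real $L>1$ and every continuous $F$ whose quantile $Q$ is regularly varying. Proportional growth is thereby solved, to first order, on the same class as the balanced problem. For example, if $1-F(x)=(1+x)^{-\alpha}$, then in probability
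\begin{equation}\label{eq:pareto}
M_{N,\lfloor LN\rfloor}\sim
\begin{cases}
c(1/\alpha,L)\,N^{1/\alpha}, & \alpha\ge1,\\[2pt]
\kappa_{1/\alpha}\,(LN)^{1/\alpha}(\ln N)^{1-1/\alpha}, & 0<\alpha<1.
\end{cases}
\end{equation}
The constant $\kappa_{1/\alpha}$ is explicit, whereas $c(1/\alpha,L)$ is defined by a supremum over finite instances. Both expressions exceed \eqref{eq:GL} by a factor of order $(\ln N)^{\min\{1,1/\alpha\}}$. Formula \eqref{eq:GL} can fail even when $Q$ is slowly varying.

Equal bundles are the source of this gap. An agent with no valuable resource can be compensated with many lesser ones, and this is affordable because such agents are rare. Our main tool is a completion lemma, which turns an allocation that serves almost all agents and leaves spare resources into one that serves all of them. The existence of $c$ comes from the interpolation method of Guerra and Toninelli \cite{GT} and Franz and Leone \cite{FL}, in the combinatorial form of Bayati, Gamarnik and Tetali \cite{BaGT}. We also use the classical device of splitting each matrix entry into independent parts, as in Walkup \cite{Wa}.

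When the index $\rho$ of $Q$ is less than one, Theorem~\ref{thm:many} covers every regime in which $N\to\infty$ and $K/N\to\infty$, however slowly. For $0<\rho<1$ and $N\to\infty$, we then show that $K/N\to\infty$ is necessary and sufficient for a vanishing price of fairness.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:prop} states the main theorem and derives it from five lemmas, which are proved in the appendices. Section~\ref{sec:many} treats $K/N\to\infty$ and the price of fairness, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

There are $N$ agents and $K\ge N$ resources. The utilities $U_{i,j}$ are nonnegative and i.i.d.\ with a continuous distribution function $F$. An allocation is a map $g$ from resources to agents, and it gives agent $i$ the utility $t_i(g)=\sum_{j:g(j)=i}U_{i,j}$. Define
\begin{equation}
M_{N,K}=\max_g\min_i t_i(g),\qquad
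S_{N,K}=\sum_{j}\max_i U_{i,j},\qquad
\PoF(g)=1-\frac{\sum_i t_i(g)}{S_{N,K}}.
\end{equation}
An allocation attaining $M_{N,K}$ is a \emph{max-min allocation}. Averaging over agents gives $M_{N,K}\le S_{N,K}/N$. A \emph{partial allocation} may leave resources unassigned; assigning them afterwards harms no agent. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one.

\subsection{The Tail Class and the Rank Representation}

We assume throughout that, for some $\rho\in[0,\infty)$,
\begin{equation}\label{eq:RV}
Q(ut)/Q(t)\longrightarrow u^\rho\qquad\text{as }t\to\infty,\text{ for every }u>0.
\end{equation}
This is the widest class considered in \cite{GL}. Bounded, Weibull-type and lognormal distributions have $\rho=0$. A power tail with exponent $\alpha$ has $\rho=1/\alpha$.

We measure utilities in units of $Q(N)$ and call the rescaled utilities \emph{values}. Put
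\begin{equation}
w(x)=w_N(x):=\frac{F^{-1}(e^{-x/N})}{Q(N)},\qquad \hM:=\frac{M_{N,K}}{Q(N)}.
\end{equation}
The function $w$ is positive and nonincreasing. We may take $U_{i,j}=Q(N)w(X_{i,j})$, where the \emph{ranks} $X_{i,j}$ are independent exponential variables with mean $N$. A small rank means a large value.

We have $F^{-1}(e^{-u})\sim Q(1/u)$ as $u\downarrow0$. The uniform convergence theorem \cite[Theorem~1.5.2]{BGT} therefore gives
\begin{equation}\label{eq:uct}
w(x)\sim \frac{Q(N/x)}{Q(N)},\qquad \frac{w(ux)}{w(x)}\to u^{-\rho},\qquad w(u)\to u^{-\rho},
\end{equation}
uniformly for $0<x\le\sqrt N$ and for $u$ in compact subsets of $(0,\infty)$. By Potter's bounds \cite[Theorem~1.5.6]{BGT}, for every $\gamma>0$ and all large $N$,
\begin{equation}\label{eq:potter}
\frac12\Big(\frac{x'}{x}\Big)^{\rho-\gamma}\le\frac{w(x)}{w(x')}\le2\Big(\frac{x'}{x}\Big)^{\rho+\gamma},\qquad 0<x\le x'\le\sqrt N.
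\end{equation}

\subsection{The Fr\'echet Constant}

For a nonnegative matrix $\mathbf u$ and $t>0$, let $Z_t(\mathbf u)$ be the largest number of agents that can simultaneously receive utility at least $t$. For $\rho>0$, let $\mathbf V_{n,k}$ be the $n\times k$ matrix with entries $X_{i,j}^{-\rho}$, where the $X_{i,j}$ are independent exponentials with mean $n$. Its entries have the Fr\'echet distribution function $\exp(-x^{-1/\rho}/n)$.

\begin{definition}\label{def:c}
Let $0<\rho\le1$ and $L>1$, and let $J_n$ be an independent Poisson variable with mean $Ln$. With the convention $\sup\emptyset=0$, set
\begin{equation}
\Phi_n(t):=\EE Z_t(\mathbf V_{n,J_n}),\qquad f(t):=\sup_{n\ge1}\frac{\Phi_n(t)}{n},\qquad c(\rho,L):=\sup\{t>0:f(t)=1\}.
\end{equation}
\end{definition}

The function $f$ is nonincreasing. Hence $f(t)=1$ for $0<t<c(\rho,L)$, and $f(t)<1$ for $t>c(\rho,L)$.

\section{Proportional Growth Model: All Tail Indices}\label{sec:prop}

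In this section and in the appendices, $L>1$ is a fixed real number and $K=\lfloor LN\rfloor$. For $\rho\ge1$ we need a second scale, which describes the least fortunate agents:
\begin{equation}\label{eq:R}
R_N:=\begin{cases}
\displaystyle L\min_{6L\le y\le\frac14\ln N}\int_y^{e^y}Q(N/x)\,dx,&\rho=1,\\[12pt]
\kappa_\rho L^\rho(\ln N)\,Q(N/\ln N),&\rho>1,
\end{cases}
\qquad
\kappa_\rho:=\frac{(\rho-1)^{\rho-1}}{\rho^\rho}\,\Gamma\Big(1-\frac1\rho\Big)^{\rho}.
\end{equation}
We write $r_N:=R_N/Q(N)$ for $\rho\ge1$, and $r_N:=\infty$ for $\rho<1$.

\begin{theorem}\label{thm:main}
Let $F$ be continuous and satisfy \eqref{eq:RV}, let $L>1$ be fixed, and let $K=\lfloor LN\rfloor$. Then $M_{N,K}/v_N\toP1$, where $v_N$ is given as follows.
\begin{enumerate}
\item[(a)] If $\rho=0$ and $L$ is not an integer, then $v_N=\lfloor L\rfloor Q(N)$.
\item[(b)] If $\rho=0$ and $L$ is an integer, then
\[
v_N=\max\Big\{LQ(N/\ln N),\ \sup_{1\le y\le\ln N}\min\big\{LQ(N/y),\,(L-1)Q(Ne^y)\big\}\Big\}.
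\]
\item[(c)] If $0<\rho<1$, then $v_N=c(\rho,L)Q(N)$.
\item[(d)] If $\rho=1$, then $v_N=\min\{c(1,L)Q(N),\,R_N\}$.
\item[(e)] If $\rho>1$, then $v_N=\kappa_\rho L^\rho(\ln N)\,Q(N/\ln N)$.
\end{enumerate}
In (c) and (d), $0<c(\rho,L)\le eL^{1+\rho}$.
\end{theorem}

We evaluate these formulas in some examples before proving them.

\emph{Light and lognormal tails.} If $Q(N/\ln N)\sim Q(N)$, then (a) and (b) both reduce to $v_N\sim\lfloor L\rfloor Q(N)$. This recovers \eqref{eq:GL} for bounded and Weibull-type utilities and extends it to real $L$. It also covers the lognormal law, for which $\ln Q(t)=\mu+\sigma\sqrt{2\ln t}+o(1)$.

\emph{A slowly varying quantile for which \eqref{eq:GL} fails.} Let $Q(t)=\exp(\ln t/\ln\ln t)$ for large $t$, and let $L\ge2$ be an integer. For $y=\ln\ln N$ we have $Q(N/y)\sim Q(N)$ and $Q(Ne^{y})\sim eQ(N)$. Hence $v_N\sim LQ(N)\sim e\,LQ(N/\ln N)$.

\emph{Power tails.} If $Q(t)\sim t$, then $r_N\to L(6L-\ln 6L)\ge3L^2>c(1,L)$, so the first term in (d) is the minimum. With (c) and (e), this gives \eqref{eq:pareto}. For instance, $\alpha=1/2$ gives $M_{N,K}\sim\pi K^2/(4\ln N)$.

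\emph{The second term in (d).} Let $Q(t)=t\exp(\ln t/\sqrt{\ln\ln t})$ for large $t$, and put $\delta=1/(2\sqrt{\ln\ln N})$. Then $Q(N/x)/Q(N)\le x^{-1-\delta}$ on $[1,N^{1/4}]$. Thus $r_N\le L\delta^{-1}(\frac14\ln N)^{-\delta}\to0$, and $R_N$ is the minimum.

We now state the ingredients of the proof. The first identifies $f(t)$ as the limiting fraction of agents that can be served in the Fr\'echet model.

\begin{lemma}\label{lem:limit}
Let $0<\rho\le1$. For every $t>0$, $Z_t(\mathbf V_{N,K})/N\toP f(t)$. Moreover, $c(\rho,L)\le eL^{1+\rho}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

To pass from almost all agents to all agents, we hold back some randomness. Fix $\eps\in(0,1/5)$. For every pair $(i,j)$, take independent Poisson processes $\Pi^0_{i,j}$ and $\Pi^1_{i,j}$ on $(0,\infty)$ with rates $(1-\eps)/N$ and $\eps/N$. Realize $X_{i,j}$ as the first point of their union. Any point $x$ of either process then certifies that resource $j$ has value at least $w(x)$ to agent $i$.

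Let $X^0_{i,j}$ be the first point of $\Pi^0_{i,j}$. For a cutoff $A>0$, call $w(X^0_{i,j})\mathbf 1\{X^0_{i,j}\le A\}$ the \emph{truncated value}. For $\eta\in(0,1)$, consider the partial allocations that leave at least $\eta N$ resources unassigned. Let $W(A,\eta,t)$ be the minimum, over these, of the number of agents whose total truncated value is less than $t$. It is nondecreasing in $t$.

\begin{lemma}[Completion]\label{lem:complete}
Fix $\eps\in(0,1/5)$, $\eta\in(0,1)$ and $t_0>0$. There is a constant $C$ such that, for every fixed $A>0$ and every sequence with $0<t_N\le\min\{t_0,(1-\eps)^{2\rho+2}r_N\}$ for large $N$,
\begin{equation}
\limsup_{N\to\infty}\PP(\hM<t_N)\le C\limsup_{N\to\infty}\frac{\EE W(A,\eta,t_N)}{N}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:complete}.\end{proof}

Since $C$ does not depend on $A$, we may let $A\to\infty$. The next lemma supplies the partial allocations.

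\begin{lemma}\label{lem:initial}
Fix $\eps\in(0,1/5)$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $t=(1-\eps)\ell A^{-\rho}$, where $\ell$ is a fixed integer with $1\le\ell<L$;
\item[(b)] $0<\rho\le1$ and $t=(1-5\eps)s$, where $s\in(0,c(\rho,L))$ is fixed.
\end{enumerate}
Then there is $\eta\in(0,1)$ such that $\lim_{A\to\infty}\limsup_{N\to\infty}\EE W(A,\eta,t)/N=0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:initial}.\end{proof}

The matching upper bounds are as follows.

\begin{lemma}\label{lem:upper}
For every $\eps>0$, the following hold w.h.p.:
\begin{enumerate}
\item[(a)] if $\rho=0$, then $\hM\le\lfloor L\rfloor+\eps$;
\item[(b)] if $0<\rho\le1$, then $\hM\le c(\rho,L)+\eps$;
\item[(c)] if $\rho\ge1$, then $\hM\le(1+\eps)r_N$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

When $\rho=0$ and $L$ is an integer, a linear number of spare resources is not available. An agent can receive more than $L$ resources only if another manages with fewer, so this case needs its own argument.

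\begin{lemma}\label{lem:integer}
If $\rho=0$ and $L\ge2$ is an integer, then $M_{N,LN}/v_N\toP1$, with $v_N$ as in Theorem~\ref{thm:main}(b).
\end{lemma}
\begin{proof}See Appendix~\ref{app:integer}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps\in(0,1/5)$. We first show that $c(\rho,L)>0$ for $0<\rho\le1$. The constant depends on $F$ only through $\rho$, so for this step we may take $Q(t)=t^\rho-1$. Then $\liminf r_N\ge3$. Apply Lemma~\ref{lem:initial}(a) with $\ell=1$, and Lemma~\ref{lem:complete} with $t_0=1$. For a sufficiently large $A$ and $t=(1-\eps)A^{-\rho}$, they give $\limsup\PP(\hM<t)<1$. Lemma~\ref{lem:upper}(b) then forces $c(\rho,L)\ge t>0$. The upper bound on $c(\rho,L)$ is in Lemma~\ref{lem:limit}.

Return to a general $F$. Part (b) is Lemma~\ref{lem:integer}, and Lemma~\ref{lem:upper} gives the upper bounds in the other parts. For the lower bounds we apply Lemma~\ref{lem:complete} and let $A\to\infty$.

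In part (a), Lemma~\ref{lem:initial}(a) with $\ell=\lfloor L\rfloor$ gives $\hM\ge(1-\eps)\lfloor L\rfloor$ w.h.p.

In parts (c) and (d), Lemma~\ref{lem:initial}(b) gives, for every $s\in(0,c(\rho,L))$,
\[
\hM\ge\min\{(1-5\eps)s,\,(1-\eps)^{2\rho+2}r_N\}\qquad\text{w.h.p.}
\]

In part (e), \eqref{eq:potter} shows that $r_N\to0$. For each fixed $A$, the level $t_N=(1-\eps)^{2\rho+2}r_N$ is therefore eventually below $(1-\eps)A^{-\rho}$. Lemma~\ref{lem:initial}(a) with $\ell=1$ gives $\hM\ge t_N$ w.h.p.

Letting $\eps\downarrow0$ and $s\uparrow c(\rho,L)$ finishes the proof.
\end{proof}

\section{Many Resources per Agent and the Price of Fairness}\label{sec:many}

In this section $K=K_N\ge N$ is an arbitrary sequence and $\rho<1$. We begin with the optimal sum welfare.

\begin{claim}\label{cl:sum}
If $0\le\rho<1$, then $S_{N,K}/(KQ(N))\toP\Gamma(1-\rho)$.
\end{claim}
\begin{proof}
The variables $E_j:=\min_iX_{i,j}$ are independent standard exponentials, and $S_{N,K}=Q(N)\sum_jw(E_j)$. Fix $\rho'\in(\rho,1)$. By \eqref{eq:potter} and monotonicity, $w(x)\le3\max\{1,x^{-\rho'}\}$ for large $N$. Dominated convergence gives
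\begin{equation}\label{eq:L1}
\EE\,\big|w(E_1)-E_1^{-\rho}\big|\longrightarrow0.
\end{equation}
Now apply the law of large numbers to the variables $E_j^{-\rho}$, whose mean is $\Gamma(1-\rho)$.
\end{proof}

\begin{theorem}\label{thm:many}
Let $F$ be continuous and satisfy \eqref{eq:RV} with $0\le\rho<1$. If $N\to\infty$ and $K/N\to\infty$, then
\begin{equation}
\frac{M_{N,K}}{\Gamma(1-\rho)\,(K/N)\,Q(N)}\toP1.
\end{equation}
Consequently, for $0<\rho<1$, $c(\rho,L)/L\to\Gamma(1-\rho)$ as $L\to\infty$.
\end{theorem}

We first draw the consequences for efficiency.

\begin{corollary}\label{cor:pof}
Let $F$ be continuous and satisfy \eqref{eq:RV}, and let $N\to\infty$ with $K\ge N$.
\begin{enumerate}
\item[(a)] Suppose that $\rho<1$ and $K/N\to\infty$, or that $Q(N/\ln N)\sim Q(N)$ and $K=LN$ for a fixed integer $L\ge2$. Then the maximum of $\PoF(g)$ over max-min allocations $g$ tends to zero in probability.
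\item[(b)] Suppose that $0<\rho<1$ and $K\le LN$ for a fixed $L$. Then there is $\delta=\delta(\rho,L)>0$ such that w.h.p.\ every max-min allocation $g$ has $\PoF(g)\ge\delta$.
\end{enumerate}
In particular, for $0<\rho<1$ the price of fairness tends to zero in probability if and only if $K/N\to\infty$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:pof}]
A max-min allocation satisfies $\PoF(g)\le1-NM_{N,K}/S_{N,K}$. Part (a) thus follows from Claim~\ref{cl:sum}, Theorem~\ref{thm:many} and Theorem~\ref{thm:main}(b).

For (b), fix $B>2^{1/\rho}$, and say that agent $i$ \emph{contends} for resource $j$ if $X_{i,j}\le BE_j$. This has probability $B/(B+N-1)$. Let $H$ count the agents who contend for no resource. Then $\EE H\ge(e^{-LB}-o(1))N$.

Given $E_j$, the number of contenders for $j$ is one plus a binomial variable with mean at most $(B-1)E_j$. Its second moment is therefore bounded. Resampling column $j$ changes $H$ by at most the number of its old and new contenders, so the Efron--Stein inequality gives $\operatorname{Var}H=O(N)$. Hence $H\ge2hN$ w.h.p., where $h=e^{-LB}/4$.

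Choose $x$ with $Le^{-x}<h$. W.h.p.\ at most $hN$ resources have $E_j>x$, and none has $E_j>2\ln N$. By \eqref{eq:uct}, a non-contender then values $j$ at most $w(BE_j)\le w(E_j)/2$. Utilities are positive, so every max-min allocation gives each agent a resource. It therefore gives at least $hN$ resources with $E_j\le x$ to non-contenders, and loses welfare at least $hNw(x)Q(N)/2$. Since $w(x)\to x^{-\rho}$, Claim~\ref{cl:sum} proves (b). The last assertion follows by applying (b) along subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The upper bound follows from $M_{N,K}\le S_{N,K}/N$ and Claim~\ref{cl:sum}. For the lower bound, fix $\eps,\delta\in(0,1/2)$. Give each of the first $\lfloor(1-\eps)K\rfloor$ resources to its agent of smallest rank. That agent is uniformly distributed and independent of $E_j$. The number of resources that a given agent receives is binomial with mean tending to infinity. By \eqref{eq:L1} and the law of large numbers, the agent's value is at least $(1-2\eps)\Gamma(1-\rho)K/N$ with probability $1-o(1)$. By Markov's inequality, w.h.p.\ the agents below this level lie in a set of size $n=\lceil\delta N\rceil$, which we choose using only those columns.

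Divide the other resources into $\lfloor\eps K/(2n)\rfloor$ blocks of size $2n$, ignoring any remainder. Allocate each block optimally among the $n$ chosen agents. By Theorem~\ref{thm:main} with $L=3/2$, there is $c_0=c_0(\rho)>0$ such that $M_{n,2n}\ge c_0Q(n)$ w.h.p. By Markov's inequality, w.h.p.\ at least half of the blocks reach this level. Each chosen agent then gains utility at least
\[
\frac{\eps K}{5n}\,c_0Q(n)\sim\frac{\eps c_0}{5}\,\delta^{\rho-1}\,\frac KN\,Q(N).
\]
For small $\delta$ this exceeds $\Gamma(1-\rho)(K/N)Q(N)$, because $\rho<1$. Letting $\eps\downarrow0$ proves the convergence.

Finally, let $L_k\to\infty$. Choose $N_k\to\infty$ so fast that Theorem~\ref{thm:main}(c) holds at $(N_k,\lfloor L_kN_k\rfloor)$ with relative error and failure probability at most $1/k$. Comparison with the convergence just proved gives $c(\rho,L_k)/L_k\to\Gamma(1-\rho)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

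We found the first-order max-min value under proportional growth for every continuous utility distribution with a regularly varying upper-tail quantile. The tail index determines what limits this value. For $\rho=0$ it is the number of resources that each agent needs. For $0<\rho<1$ it is competition among typical agents, and the price of fairness stays bounded away from zero. For $\rho>1$ it is the smallest total utility that any agent has for all the resources. At $\rho=1$ either the typical or the exceptional agents can be decisive.

We have no closed form for $c(\rho,L)$ and no rates of convergence. For $\rho\ge1$, we have not treated the price of fairness or the regime $K/N\to\infty$.

\appendices

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

We show that $\Phi_n(t)$ is superadditive in $n$ by replacing columns one at a time, following the scheme of \cite{BaGT}. Split $n=n_1+n_2$ agents into groups $G_1,G_2$ of sizes $n_1,n_2$. A \emph{global} column is distributed as $\mathbf V_{n,1}$. A \emph{local} column selects group $G_b$ with probability $n_b/n$, is distributed as $\mathbf V_{n_b,1}$ on that group, and is zero on the other group.

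Fix any nonnegative matrix with $n$ rows. Appending a column raises $Z_t$ by zero or one. Let $\theta_i\in(0,\infty]$ be the least number such that a new resource worth $\theta_i$ to agent $i$, and nothing to the others, raises $Z_t$. A resource goes to only one agent. Hence a new column $(u_i)$ raises $Z_t$ if and only if $u_i\ge\theta_i$ for some $i$. Put $h_b=n_b^{-1}\sum_{i\in G_b}\theta_i^{-1/\rho}$. The expected increases for a global and a local column are, respectively,
\begin{equation}
1-\exp\Big(-\frac{n_1h_1+n_2h_2}{n}\Big)\qquad\text{and}\qquad\sum_{b=1}^2\frac{n_b}{n}\big(1-e^{-h_b}\big).
\end{equation}
By concavity, the first is at least the second.

Condition on $J_n$ and replace the global columns by local ones in turn. No replacement increases $\EE Z_t$. By Poisson splitting, the final matrix consists of two independent instances distributed as $\mathbf V_{n_b,J_{n_b}}$, $b=1,2$, and $Z_t$ is the sum over the two. Thus $\Phi_n(t)\ge\Phi_{n_1}(t)+\Phi_{n_2}(t)$, and Fekete's lemma gives $\Phi_n(t)/n\to f(t)$.

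Adding or changing one column changes $Z_t$ by at most one. Therefore
\[
|\EE Z_t(\mathbf V_{N,K})-\Phi_N(t)|\le\EE|J_N-K|=o(N),
\]
and the Efron--Stein inequality gives $\operatorname{Var}Z_t(\mathbf V_{N,K})\le K$. This proves the convergence.

Finally, w.h.p.\ $(e^{-1}+o(1))N$ agents have all their ranks above $1/L$. Each of them needs at least $tL^{-\rho}$ resources to reach $t$. So $f(t)=1$ implies $e^{-1}tL^{-\rho}\le L$. \qed

\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

\subsection{Estimates for One Agent}

For $\rho\le1$, define $I(z):=\int_z^{e^z}w(x)\,dx$. For every $H>0$ there is $z_H$ such that, for large $N$,
\begin{equation}\label{eq:I}
I(z)\ge Hz\,w(z),\qquad z_H\le z\le\tfrac14\ln N.
\end{equation}
Indeed, let $B=e^{2H}$, and take $z_H$ such that $e^z\ge Bz$ for $z\ge z_H$. By \eqref{eq:uct}, $w(uz)\ge w(z)/(2u)$ for $1\le u\le B$. Integrating over $u$ gives \eqref{eq:I}.

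For $\rho>1$ and $a>0$, define
\[
\Lambda_a(s):=a\int_0^\infty\big(1-e^{-su^{-\rho}}\big)\,du=a\,\Gamma(1-1/\rho)\,s^{1/\rho}.
\]
Let $s_a$ solve $\Lambda_a(s_a)=\rho/(\rho-1)$. Substitution in \eqref{eq:R} gives
\begin{equation}\label{eq:sa}
\Lambda_a'(s_a)=\frac1{(\rho-1)s_a}=\kappa_\rho a^\rho.
\end{equation}

A \emph{row of density $a$} is a family of $k\le K$ independent Poisson processes of rate $\sigma/N$, where $\sigma\le1$ and $\sigma k\ge aN$. Let $\nu(x')$ count the processes with a point in $(0,x']$. Let $\Sigma(x,x')$ be the sum, over the processes with a point in $(x,x']$, of $w$ evaluated at the first such point.

\begin{claim}\label{cl:row}
Fix $a>0$ and $\eps\in(0,1)$. The following hold uniformly over rows of density $a$.
\begin{enumerate}
\item[(a)] If $\rho\le1$, there is $z_0$ such that, for large $N$ and each $z\in[z_0,\frac14\ln N]$, with probability at least $1-2e^{-8z}$,
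\[
\nu(e^z)\le3Le^z\qquad\text{and}\qquad\Sigma(z,e^z)\ge(1-\eps)aI(z).
\]
\item[(b)] If $\rho>1$ and $y=\ln N$, there is $B\ge1$ such that, for each fixed $A$, with probability $1-o(1/N)$,
\[
\nu(By)\le3LBy\qquad\text{and}\qquad\Sigma(A,By)\ge(1-\eps)\kappa_\rho a^\rho y\,w(y).
\]
\end{enumerate}
\end{claim}

\begin{proof}
The variable $\nu(x')$ is binomial with mean at most $Lx'$, so $\PP(\nu(x')>3Lx')\le e^{-Lx'}$. This is at most $e^{-8z}$ in (a) once $z_0$ is large, and it is $o(1/N)$ in (b). For the sums, note that the first point of a process in $(x,x']$ has density at least $(\sigma/N)e^{-x'/N}$ on that interval.

(a) The sum $\Sigma(z,e^z)$ has independent terms in $[0,w(z)]$, and its mean $\mu$ is at least $(1-\eps/2)aI(z)$ for large $N$. Chernoff's inequality gives
\[
\PP\big(\Sigma(z,e^z)<(1-\eps/2)\mu\big)\le\exp\Big(-\frac{\eps^2\mu}{8w(z)}\Big).
\]
By \eqref{eq:I} with $H=128/(\eps^2a)$, this is at most $e^{-8z}$.

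(b) By \eqref{eq:uct} and bounded convergence,
\[
\EE\exp\Big(-s_a\frac{\Sigma(A,By)}{w(y)}\Big)\le\exp\Big(-ay\int_0^B\big(1-e^{-s_au^{-\rho}}\big)\,du+o(y)\Big).
\]
Choose $B$ so that $a$ times the integral is at least $(\rho-\eps/2)/(\rho-1)$. By Markov's inequality and \eqref{eq:sa}, the lower bound on $\Sigma(A,By)$ fails with probability at most
\[
\exp\Big(\frac{(1-\eps)-(\rho-\eps/2)}{\rho-1}\,y+o(y)\Big)=N^{-1-\eps/(2\rho-2)+o(1)}.\qedhere
\]
\end{proof}

\subsection{The Completion Procedure}

Reveal all the sets $\Pi^0_{i,j}\cap(0,A]$, and use them to select a partial allocation attaining $W=W(A,\eta,t_N)$. Its unassigned resources form the \emph{pool}. Place the $W$ agents below level $t_N$ in a queue. Initially no resource is \emph{locked}. Put $\beta=\min\{\eps,\eta\}/2$. The size limits $m_1,m_2$ are specified below.

While the queue is nonempty, remove an agent $i$. Reveal $\Pi^1_{i,j}$ and $\Pi^0_{i,j}\cap(A,\infty)$ for all $j$, and proceed as follows.
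\begin{enumerate}
\item Let $D_1$ be the least number of unlocked pool resources whose values, as certified by the processes $\Pi^1_{i,j}$, total at least $t_N$. If $D_1\le m_1$, give such a bundle to $i$ and lock it.
\item Let $D_2$ be the least number of unlocked resources, in the pool or not, whose values, as certified by the sets $\Pi^0_{i,j}\cap(A,\infty)$, total at least $t_N$. If $D_1>m_1$ and $D_2\le m_2$, give such a bundle to $i$ and lock it. Each agent who thereby loses a resource joins the queue, unless it has been queued before.
\end{enumerate}
We set $D_1$ or $D_2$ to $\infty$ if no such bundle exists. The procedure stops with failure if neither step serves $i$, or as soon as more than $\beta N$ resources are locked.

Each agent is treated at most once. If there is no failure, every treated agent keeps its locked bundle and every other agent keeps its initial bundle. In that case $\hM\ge t_N$.

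When an agent is treated, its newly revealed processes are independent of the history. Given the history, $D_1$ and $D_2$ are independent. At that time at least $\eta N/2$ pool resources are unlocked, and for large $N$ at least $(1-\eps)LN$ resources are unlocked in all. Step~1 therefore uses a row of density $a_1=\eps\eta/2$. Step~2 uses the points beyond $A$ of a row of density $a_2=(1-\eps)^2L$.

We next choose $m_1,m_2$ so that, for large $N$ and conditionally on any history,
\begin{equation}\label{eq:three}
\EE\min\{D_1,m_1\}\le C_1,\qquad \PP(D_2>m_2)=o(1/N),\qquad \PP(D_1>m_1)\,\EE\min\{D_2,m_2\}\le\tfrac12.
\end{equation}
These bounds will be uniform in the history, and $C_1$ will depend on neither $A$ nor $(t_N)$.

\emph{Case $\rho\le1$.} For all $z$ between a suitable constant and $\frac14\ln N$, we have $(1-\eps)a_2I(z)\ge t_N$. For $\rho=1$ this follows from \eqref{eq:uct}, \eqref{eq:R} and $t_N\le(1-\eps)^4r_N$. For $\rho<1$ it follows from $t_N\le t_0$, because \eqref{eq:potter} gives $I(z)\ge\frac13(e^z-z)e^{-\rho'z}$ for a fixed $\rho'\in(\rho,1)$. Claim~\ref{cl:row}(a) now provides a constant $z_2\ge A$ such that
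\[
\PP(D_2>3Le^z)\le2e^{-8z},\qquad z_2\le z\le\tfrac14\ln N.
\]
Take $m_2=3LN^{1/4}$. Then $\PP(D_2>m_2)\le2N^{-2}$, and $\EE\min\{D_2,m_2\}\le C_2$ for a constant $C_2$ that may depend on $A$.

For fixed $z\ge1$ we have $I(z)\to\int_z^{e^z}x^{-\rho}dx\ge z/2$. By Claim~\ref{cl:row}(a), there is therefore $z_1$, independent of $A$ and $(t_N)$, such that for each fixed $z\ge z_1$ and large $N$,
\[
\PP(D_1>3Le^z)\le2e^{-8z}.
\]
Consequently, for every fixed integer $m$ and large $N$,
\[
\EE\min\{D_1,m\}=\sum_{d=0}^{m-1}\PP(D_1>d)\le1+3Le^{z_1}+2\sum_{d\ge1}(3L/d)^8=:C_1.
\]
Take $m_1=\lceil2C_1C_2\rceil$. Then $\PP(D_1>m_1)\le C_1/m_1$, and \eqref{eq:three} follows.

\emph{Case $\rho>1$.} Take $m_1=C_1=1$ and $m_2=3LB\ln N$, with $B$ from Claim~\ref{cl:row}(b) for density $a_2$. That claim and $t_N\le(1-\eps)^{2\rho+2}r_N$ give $\PP(D_2>m_2)=o(1/N)$. Choose small $b,\gamma>0$ with $(1-b)(\rho-\gamma)>1$. By \eqref{eq:potter}, for large $N$,
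\[
w\big((\ln N)^b\big)\ge\tfrac12(\ln N)^{(1-b)(\rho-\gamma)}w(\ln N)\ge r_N\ge t_N.
\]
Hence $\PP(D_1>1)\le\exp(-a_1(\ln N)^b)=o(1/m_2)$, which proves \eqref{eq:three}.

\subsection{The Probability of Failure}

Let $\tau\le N$ be the number of treated agents. Let $T_1$ and $T_2$ be the total numbers of resources locked in steps 1 and 2. Whether a further agent is treated is determined by the history. Summing the conditional bounds \eqref{eq:three} therefore gives
\[
\EE T_1\le C_1\EE\tau,\qquad\EE T_2\le\tfrac12\EE\tau.
\]
Step 1 displaces nobody, and each resource locked in step 2 displaces at most one agent. Thus $\tau\le W+T_2$, and so $\EE\tau\le2\EE W$. By Markov's inequality, more than $\beta N$ resources are locked with probability at most $(2C_1+1)\EE W/(\beta N)$. The probability that some agent is served by neither step is $N\cdot o(1/N)$. The lemma follows with $C=(2C_1+1)/\beta$. \qed

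\section{Proof of Lemma~\ref{lem:initial}}\label{app:initial}

(a) Take $0<\eta<\min\{1,L-\ell\}$. Let the agents act in turn. Agent $i$ takes $\ell$ unassigned resources with $X^0_{i,j}\le A$ if that many exist, and takes nothing otherwise. At least $K-\ell N\ge\eta N$ resources are unassigned at all times, for large $N$. A successful agent has truncated value at least $\ell w(A)$, which is at least $t$ for large $N$. Each agent fails with probability at most
\[
\PP\big(\operatorname{Poisson}((1-\eps)(L-\ell)A)<\ell\big)+o(1).
\]
The first term tends to zero as $A\to\infty$.

(b) The weights $V_{i,j}=((1-\eps)X^0_{i,j})^{-\rho}$ form a copy of $\mathbf V_{N,K}$. Take an allocation attaining $Z_s$ for these weights. Since $f(s)=1$, Lemma~\ref{lem:limit} shows that the expected number of agents with weight below $s$ is $o(N)$. We modify this allocation twice.

First we free a linear number of resources. Call resource $j$ \emph{light} if $\max_iV_{i,j}\le\eps s$. Resources are light independently with probability $p=\exp(-(\eps s)^{-1/\rho})>0$. Since $L>1$, w.h.p.\ at least $pN$ are light. An agent holding $m$ light resources releases the $\lceil\eps m\rceil$ of them that have least weight. It loses at most an $\eps$-fraction of its weight, plus $\eps s$ for the rounding. An agent that had weight at least $s$ thus retains at least $(1-2\eps)s$. W.h.p.\ at least $\eta N$ resources are now unassigned, where $\eta=\eps p$ does not depend on $A$.

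Next, each agent $i$ releases its resources with $X^0_{i,j}>A$. Each of these has weight at most $(A/2)^{-\rho}$, so at most $K(A/2)^{-\rho}/(\eps s)$ agents lose more than $\eps s$. All the other agents that began at level $s$ retain weight at least $(1-3\eps)s$.

By \eqref{eq:uct} and monotonicity, $w(x)\ge(1-\eps)\min\{x^{-\rho},s\}$ on $(0,A]$ for large $N$. Since $\rho\le1$, each retained resource has truncated value at least $(1-\eps)^2\min\{V_{i,j},s\}$. Those agents therefore have truncated value at least $(1-\eps)^2(1-3\eps)s\ge t$. We conclude that
\[
\limsup_{N\to\infty}\frac{\EE W(A,\eta,t)}N\le\frac{L(A/2)^{-\rho}}{\eps s},
\]
which tends to zero as $A\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

(a) Choose $x>0$ with $(\lfloor L\rfloor+1)e^{-Lx}>L$. W.h.p.\ $(e^{-Lx}+o(1))N$ agents have all their ranks above $x$. In any allocation one of them receives at most $\lfloor L\rfloor$ resources. Thus $\hM\le\lfloor L\rfloor w(x)$, and $w(x)\to1$.

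(b) Fix $s>c(\rho,L)$ and $\delta>0$, and choose $A$ with $LA^{-\rho}/\delta<1-f(s)$. Build $\mathbf V_{N,K}$ from the ranks $X_{i,j}$. Suppose that some allocation gives every agent value at least $(1+\delta)s+\delta$. At most $Kw(A)/\delta$ agents obtain more than $\delta$ from ranks above $A$. Every other agent obtains at least $(1+\delta)s$ from ranks in $(0,A]$. On that interval, \eqref{eq:uct} gives, for large $N$,
\[
\min\{w(x),(1+\delta)s\}\le(1+\delta)x^{-\rho}.
\]
Hence $Z_s(\mathbf V_{N,K})\ge N-Kw(A)/\delta$. By Lemma~\ref{lem:limit} and the choice of $A$, this has probability tending to zero. Let $s\downarrow c(\rho,L)$ and $\delta\downarrow0$.

(c) \emph{Case $\rho=1$.} Let $y=y_N$ attain the minimum in \eqref{eq:R}, so that $r_N\sim LI(y)$. Passing to subsequences, we may assume that $y$ has a finite or infinite limit. If the limit $y_\infty$ is finite, then $r_N\to L(y_\infty-\ln y_\infty)\ge3L^2>c(1,L)$, and (b) suffices.

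Suppose that $y\to\infty$, and put $x_0=y/(2L)$. A given agent $i$ has all its ranks above $x_0$ with probability at least $e^{-y/2}$. Condition on this event. The variables $X_{i,j}-x_0$ are then independent exponentials with mean $N$. Let $Y=\sum_jw(X_{i,j})\mathbf 1\{X_{i,j}\le e^y\}$. By \eqref{eq:uct} and \eqref{eq:I}, $y\,w(x_0)=o(I(y))$. Consequently,
\[
\EE Y\le L\int_{x_0}^{e^y}w(x)\,dx=(1+o(1))LI(y),\qquad \operatorname{Var}Y\le w(x_0)\EE Y=o(I(y)^2).
\]
The number of ranks at most $e^y$ is binomial with mean $(L+o(1))e^y$. With conditional probability $1-o(1)$, this number is at least $e^y/2$ and $Y\le(1+\eps)r_N$. The agent then needs more than $e^y/2$ resources to exceed $(1+\eps)r_N$.

The rows are independent and $Ne^{-y/2}\ge N^{7/8}$, so w.h.p.\ there are at least $Ne^{-y/2}/4$ such agents. Together they would need more than $Ne^{y/2}/8>K$ resources.

\emph{Case $\rho>1$.} We show that some agent's utility for all the resources is at most $(1+\eps)R_N$. Put $q=Q(N/\ln N)$ and $Y=q^{-1}\sum_jU_{1,j}$. The tail $1-F$ is regularly varying with index $-1/\rho$ \cite[Theorem~1.5.12]{BGT}. Since $1/\rho<1$, Karamata's theorem \cite[Corollary~8.1.7]{BGT} gives, for fixed $s>0$,
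\[
1-\EE e^{-sU_{1,1}/q}\sim\Gamma(1-1/\rho)\big(1-F(q/s)\big)\sim\Gamma(1-1/\rho)\,s^{1/\rho}\,\frac{\ln N}{N}.
\]
Thus $\EE e^{-sY}=N^{-\Lambda(s)+o(1)}$, where $\Lambda=\Lambda_L$ is defined in Appendix~\ref{app:complete}.

We use Cram\'er's change of measure. Let $\PP_s$ have density proportional to $e^{-sY}$. For $|h|<s$ we have $\EE_se^{-hY}=N^{\Lambda(s)-\Lambda(s+h)+o(1)}$. Markov's inequality, with small $h$ of each sign, shows that $Y/\ln N\to\Lambda'(s)$ in $\PP_s$-probability. For every $\gamma>0$, therefore,
\begin{align*}
\PP\big(Y\le(\Lambda'(s)+\gamma)\ln N\big)
&\ge\EE[e^{-sY}]\;\EE_s\big[e^{sY}\mathbf 1\{|Y/\ln N-\Lambda'(s)|\le\gamma\}\big]\\
&\ge N^{-\Lambda(s)+s\Lambda'(s)-s\gamma-o(1)}.
\end{align*}
The function $\Lambda(s)-s\Lambda'(s)=(1-1/\rho)\Lambda(s)$ is strictly increasing and equals $1$ at $s_L$. Also $\Lambda'(s_L)=\kappa_\rho L^\rho$ by \eqref{eq:sa}. Take $s$ slightly below $s_L$, and then $\gamma$ small. This gives $\PP(qY\le(1+\eps)R_N)\ge N^{-1+\delta}$ for some $\delta>0$ and large $N$. The $N$ rows are independent, so w.h.p.\ one of them has sum at most $(1+\eps)R_N$. \qed

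\section{Proof of Lemma~\ref{lem:integer}}\label{app:integer}

Here $\rho=0$ and $K=LN$. Define
\[
\psi(y):=\min\{Lw(y),(L-1)w(e^{-y})\},\qquad m:=\max\Big\{Lw(\ln N),\sup_{1\le y\le\ln N}\psi(y)\Big\}.
\]
By \eqref{eq:uct}, $m\sim v_N/Q(N)$. We repeatedly use that multiplying an argument $x\le\sqrt N$ by a constant changes $w(x)$ by a factor $1+o(1)$.

\subsection{Upper Bound}

Fix $\eps>0$, and let $y^*=\inf\{y\ge1:Lw(y)\le m\}\le\ln N$. Along a subsequence on which $y^*$ is bounded, $m\ge Lw(y^*+1)\to L$, and Lemma~\ref{lem:upper}(a) suffices. We may therefore assume that $y:=y^*/2\to\infty$.

Since $Lw(y)>m\ge\psi(y)$, we have $(L-1)w(e^{-y})\le m$. Since $Lw(3y)\le m$, we also have $Lw(y/(2L))\le(1+\eps)m$ for large $N$. Let $H_+$ count the agents with some rank at most $e^{-y}$. Let $H_-$ count those with all ranks above $y/(2L)$.

Suppose that $\hM>(1+\eps)m$. In an optimal allocation, each agent not counted by $H_+$ receives at least $L$ resources, and each agent counted by $H_-$ receives at least $L+1$. As there are only $LN$ resources, $H_-\le LH_+$. However, $H_-$ is binomial with mean $Ne^{-y/2}\ge N^{3/4}$, whereas $\EE H_+\le LNe^{-y}$. Hence $H_->LH_+$ w.h.p., which proves the upper bound.

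\subsection{Lower Bound}

The first term of $m$ comes from the block-matching construction used in \cite{MS,GL}. Split the resources into $L$ blocks of size $N$, and keep the pairs of rank at most $2\ln N$. By the Erd\H{o}s--R\'enyi theorem \cite[Theorem~6.1]{FK}, a random $N\times N$ bipartite graph with edge probability $(\ln N+\omega_N)/N$, where $\omega_N\to\infty$, has a perfect matching w.h.p. Thus w.h.p.\ $\hM\ge Lw(2\ln N)\sim Lw(\ln N)$.

It remains to show that $\hM\ge(1-o(1))\psi(y)$ w.h.p.\ for any sequence $y=y_N\in[1,\ln N]$. Choose $\omega_N\to\infty$ so slowly that $\omega_N\le\ln\ln N$ and $w(\omega_N)\to1$. Replacing $y$ by $\max\{y,\omega_N\}$ multiplies $\psi(y)$ by at least $1-o(1)$. If $y>\ln N/(10L)$, the preceding paragraph already suffices. We may thus assume that
\[
y\to\infty,\qquad p:=e^{-Ly}\ge N^{-1/10}.
\]
Realize each rank as the first point in the union of three independent Poisson processes of rate $1/(3N)$. Each of the following stages uses its own process.

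\emph{Stage 1: saving resources.} Let the agents act in turn. Each takes $L-1$ unassigned resources with a point in $(0,e^{-y}]$, if that many exist. Stop after $n_0=\lceil pN\rceil$ successes. At least $N$ resources are always unassigned. Dividing them into $L-1$ groups and asking for one such resource in each group, we see that an attempt succeeds with conditional probability at least $(e^{-y}/(4L))^{L-1}$. This is at least $4p$ for large $N$. Since $pN\to\infty$, w.h.p.\ we obtain $n_0$ successes. Each successful agent has value at least $(L-1)w(e^{-y})$.

\emph{Stage 2: serving nearly all other agents.} There remain $n=N-n_0\sim N$ agents and $Ln+n_0$ resources. Set aside a pool of $n_0$ resources, and divide the rest into $L$ blocks of size $n$. Join an agent to a resource if their process has a point in $(0,100Ly]$. Edges are independent, and for large $N$ each is absent with probability at most $e^{-\lambda/n}$, where $\lambda=32Ly$.

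Suppose that a maximum matching into some block misses more than $d=ne^{-\lambda/8}=np^4$ agents. By the deficiency form of Hall's theorem, there are two sets on opposite sides, of total size greater than $n+d$, with no edge between them. Shrinking them, we may take their sizes to be $s$ and $n-s$ with $d<s\le n/2$. Using $\binom ns\le(en/s)^s$, the probability of this is at most
\[
2\sum_{d<s\le n/2}\binom ns^2e^{-\lambda s/2}\le2\sum_{s\ge1}\big(e^{2-\lambda/4}\big)^s\longrightarrow0.
\]
So w.h.p.\ all but at most $Lp^4N$ of the $n$ agents are matched in every block. Each of them has value at least $Lw(100Ly)\sim Lw(y)$.

\emph{Stage 3: serving the rest.} The remaining agents in turn take a smallest bundle of unused pool resources with certified value at least $L$. Let $D$ denote its size, with $D=\infty$ if there is none. Stop with failure if $D>4LN^{1/4}$, or once more than half of the pool is used.

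Let $56L/p\le u\le N^{1/4}$. Before failure, the number of unused pool resources with a point in $(0,u^2]$ for the current agent is binomial with mean at least $pu^2/7\ge8Lu$. By \eqref{eq:potter}, each has value at least $1/(3u)$, so $\lceil3Lu\rceil\le4Lu$ of them suffice. Chernoff's inequality gives, conditionally on the history,
\[
\PP(D>4Lu)\le e^{-pu^2/56}\le e^{-Lu}.
\]
It follows that $\PP(D>4LN^{1/4})=o(1/N)$ and $\EE\min\{D,4LN^{1/4}\}=O(1/p)$. The expected number of pool resources used is therefore $O(p^3N)=o(n_0)$, and w.h.p.\ there is no failure.

Combining the three stages, w.h.p.
\[
\hM\ge\min\{(L-1)w(e^{-y}),\,Lw(100Ly),\,L\}\ge(1-o(1))\psi(y).
\]
Choosing $y$ to attain the supremum in $m$ up to a factor $1-o(1)$ completes the proof. \qed

\end{document}
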